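# Relating clustering stability across sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering stability is usually measured on subsamples and then used to vouch for a clustering of the full data. In this paper, we ask what the instability of K-means at one sample size says about its instability at another. We first show that in general it says nothing: every continuous function with values in $[0,1/4]$ occurs as the limiting curve of instability against rescaled sample size. This holds already for two balanced clusters in the plane, and for three clusters on the line. We then prove a distribution-free guarantee on the line. If the clusters found at sample size $n$ are non-degenerate, then, up to an arbitrarily small additive error, the instability at any size $m\ge 2n$ is larger by at most a factor of order $m/n$. This order is optimal, and neither the restriction to the line nor non-degeneracy can be dropped.

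## 1 Introduction

A common way to validate a clustering, or to choose the number $K$ of clusters, is to check whether different samples lead to similar results. As only one data set is available, these samples are subsets of it, for example its two halves (Ben-Hur et al., 2002, Lange et al., 2004). Stability is thus measured at one sample size and relied upon at a larger one.

Much of the theory fixes a distribution and lets the sample size tend to infinity. Ben-David et al. (2006, 2007) relate the limiting instability to uniqueness of the optimal clustering, and Shamir and Tishby (2008) determine its behavior after rescaling by $\sqrt n$ under regularity assumptions. See von Luxburg (2010) for a survey. Ben-David and von Luxburg (2008) point out that such limits are not attained uniformly. In their Example 3, a remote point of mass $\varepsilon$ makes 2-means stable for $n\ll1/\varepsilon$, unstable for $n\approx1/\varepsilon$, and stable again afterwards.

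In that example, stability is lost slowly. The instability grows like $n\varepsilon$, so a very small value on half of the data still implies a small value on all of it. This leaves room for the guarantee that a user of subsampling actually needs, and it raises our question: *which curves can instability follow as the sample size varies, and is the remote point the worst that can happen?*

Related questions have been studied for the risk. Loog et al. (2019) show that the risk of empirical risk minimizers need not be monotone in $n$, and Loog et al. (2023) prove this for 2-means. Chen et al. (2021) prescribe the ascents and descents of the risk of linear regression as a function of the dimension. We know of no result that prescribes the values of an instability curve, or that bounds one value by another for all distributions.

In this paper, we first show that essentially any curve can occur. Take any continuous $\varphi:(0,\infty)\to[0,1/4]$. There are distributions $P_N$ in the plane, each with a unique optimum, for which the instability of 2-means at sample size $tN$ tends to $\varphi(t)$. Both clusters contain about half of the data throughout. The same curves occur for every larger $K$, and on the line for every $K\ge3$.

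We then show that on the line, for non-degenerate clusters, the remote point is indeed the worst case. For all distributions, all $n\ge n_0$ and all $m\ge2n$,

$$\mathrm{InStab}(m)\le\varepsilon+C\,\frac mn\Big(\mathrm{InStab}(n)+\Pr[\text{the clustering at size } n \text{ is degenerate}]\Big).$$

Here $C$ and $n_0$ do not depend on the distribution, and degeneracy can be checked on the sample.

## 2 Notation and ingredients

### 2.1 General setup

For centers $c=(c_1,\dots,c_K)$ in $\mathbb R^d$, let $\ell_c(x)=\min_i\|x-c_i\|^2$, and let $f_c$ assign each point to a nearest center. We write $\mu g=\int g\,d\mu$. The centers are *optimal* for $\mu$ if they minimize $\mu\ell_c$. If $\mu$ has at least $K$ support points, optimal centers are distinct, their cells have positive mass, and each is the mean of its cell (Graf and Luschgy, 2000, Section 4). On the line, centers are numbered from left to right.

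A sample $S$ has empirical measure $P_S$. The algorithm returns globally optimal centers $c(S)$ for $P_S$, with ties broken by any measurable rule, and the clustering $f_S=f_{c(S)}$. For a distribution $P$, we use the minimal matching distance and the corresponding instability,

$$D(f,g)=\min_\pi P(f\ne\pi\circ g),\qquad \mathrm{InStab}_K(n,P)=\mathbb E\,D(f_S,f_{S'}).$$

Here $\pi$ ranges over permutations of the labels, and $S,S'$ are independent i.i.d. samples of size $n$. We usually drop the index $K$.

A sample of size $n$ is **$\beta$-proper** if each of its $K$ clusters contains at least $\beta n$ points and

$$P_S\,\ell_{c(S)}\le \mathrm{gap}(c(S))^2/\beta,\qquad\text{where }\ \mathrm{gap}(c)=\min_{i\ne j}\|c_i-c_j\|.$$

This is our notion of non-degeneracy. It does not require any low-density region between the clusters.

### 2.2 Instability curves

A sequence $(P_N)$ **realizes** a continuous function $\varphi$ on $(0,\infty)$ if $\mathrm{InStab}(n,P_N)\to\varphi(t)$ whenever $N\to\infty$ and $n/N\to t\in(0,\infty)$. Equivalently, the convergence is uniform for $n/N$ in compact sets. Any distribution-free relation between instabilities at proportional sample sizes must be respected by all realizable curves.

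To prove statements of this form, it suffices to treat fixed $T>1$ and $\varepsilon>0$. For these we construct distributions, indexed by real $N$, whose limiting error is $O(\varepsilon)$ uniformly for $n/N\in[1,T]$. Rescaling $N$ covers any compact interval, and a diagonal argument then removes the interval and $\varepsilon$.

### 2.3 Three standard tools

**Distribution functions.** The empirical distribution function of $n$ i.i.d. real points is uniformly within $\rho$ of the true one, except with probability $2e^{-2n\rho^2}$ (the DKW inequality; Massart, 1990).

**Sampling without replacement.** Draw $n$ vectors from a finite population. The expectation of a convex function of their sum is no larger without replacement than with replacement (Hoeffding, 1963; van der Vaart and Wellner, 1996, Proposition A.1.9).

**Lipschitz classes.** Let functions $g_c$ be indexed by a cube of side $\delta$ in $\mathbb R^K$. Suppose one of them is zero and $|g_c-g_{c'}|\le M\|c-c'\|_\infty$ for a function $M$. For an i.i.d. sample from $\nu$,
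$$\mathbb E\sup_c|\sqrt n(P_S-\nu)g_c|\le C_K\,\delta\,\|M\|_{L^2(\nu)}$$
(van der Vaart, 1998, Example 19.7 and Corollary 19.35).

## 3 Prescribing the instability curve

Both constructions start from a distribution with several optimal clusterings. We add components of vanishing mass which estimate $n/N$ from the sample and break the tie accordingly.

### 3.1 Two clusters in dimension at least two

A single outlier has empirical weight $1/n$, so its pull on a center reveals $n$. A small cloud of points on the cluster boundary reacts to this pull. By shaping the density of the cloud, we can prescribe how much each candidate clustering gains from the reaction.

**Proposition 1 (Prescribing the split of a cube)** *Let $d\ge2$ and $K=2$, and let $q=(q_1,\dots,q_d)$ be a continuous map from $(0,\infty)$ to probability vectors. There are compactly supported $P_N$, converging in total variation to the uniform distribution on $\{-1,1\}^d$, such that whenever $n/N\to t$:*

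1. *$P_S$ converges in probability to the same distribution in the Wasserstein distance $W_2$;*
2. *the probability that $f_S$ splits the corners by their $j$-th coordinate tends to $q_j(t)$.*

**Proof.** Fix $T$ and $\varepsilon$ as in Section 2.2, and put
$$t=n/N\in[1,T],\qquad p=N^{-1/3},\qquad\Lambda=\log N.$$
Note that $np^3=t$. Constants $\lambda,L,A$ and smooth functions $\Psi_1,\dots,\Psi_d$ with compact support in $(-1,1)$ will be chosen independently of $N$. Superscripts denote coordinates. The distribution $P_N$ has three parts:

- *Outliers:* an atom of mass $\lambda/N$ at $(\Lambda/p)A^{-k}(1,\dots,1)$, for each $k=1,\dots,L$.
- *Cloud:* mass $p$ distributed as $p\xi$, where the $\xi^j$ are independent with densities $(1-\Lambda p\Psi_j'')/2$ on $[-1,1]$.
- *Corners:* the remaining mass, uniform on $\{-1,1\}^d$.

Let $m_k$ be the number of sample points at the $k$-th outlier. Put $v=\sum_k m_kA^{-k}$ and $V=\Lambda v/p$. The outliers contribute $O_P(\Lambda^2p)$ to the empirical second moment, and Part 1 follows.

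*Step 1: the candidates.* For labels $s\in\{-1,1\}^n$, 2-means maximizes the between-cluster sum of squares
$$B(s)=\sum_{k=1}^d\frac{n\big(\frac1n\sum_is_ix_i^k-\bar s\,\bar x^k\big)^2}{1-\bar s^2}.\tag{1}$$
On the uniform cube the coordinates are orthonormal, so $\sum_k\mathrm{Cov}(s,x^k)^2\le\mathrm{Var}(s)$. Equality requires $s$ to be affine, which for nonconstant $s$ means $s=\pm x^j$. The optimal centers of the cube are therefore the pairs $\pm u_j$, where $u_j$ is a coordinate vector.

Since $\sqrt{\mu\ell_c}$ is 1-Lipschitz in $\mu$ for $W_2$, the sample centers are asymptotically optimal for the cube. Hence they equal $\pm u_j+o_P(1)$ for some $j$. With probability tending to one, every optimal labeling thus belongs, up to sign, to one of the classes
$$\mathcal S_j=\{s:\ s_i=x_i^j\text{ on corners},\ s_i=1\text{ on outliers}\}.$$
The labels on the cloud are unrestricted.

*Step 2: the value of a candidate.* All estimates here are uniform over $s\in\mathcal S_j$. Let $n'$ be the number of sample points at corners, and put
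$$a=\frac{n'+V}n,\qquad\sigma=\sum_{\rm cloud}s_i,\qquad\Gamma=\sum_{\rm cloud}s_ix_i^j.$$
Then $a=1+O_P(p)$, $\Gamma/n=O_P(p^2)$, $\bar s=O_P(p)$ and $\bar x^k=O_P(p^{3/2})$. For $k\ne j$ we have $\sum_is_ix_i^k=O_P(\sqrt n)$, so these terms contribute $O_P(1)$ to (1). Expanding the $j$-th term gives
$$
\begin{aligned}
B(s)&=\frac{n(a+\Gamma/n-\bar s\bar x^j)^2}{1-\bar s^2}+O_P(1)\\
&=na^2+2\Gamma+n(\bar s-\bar x^j)^2+O_P(1).
\end{aligned}
$$
The corners cancel exactly in $\bar s-\bar x^j$. Thus $n(\bar s-\bar x^j)=\sigma-V+O_P(1/p)$, where $\sigma-V=O_P(p^{-2})$. Consequently,
$$B(s)=na^2+2\Gamma+(\sigma-V)^2/n+O_P(1).$$

With probability tending to one, for all $s$,
$$(\sigma-V)^2/n=\max_{|y|\le2}\,[2py(V-\sigma)-np^2y^2].$$
We can now maximize over each cloud label separately:
$$\max_{\mathcal S_j}B=na^2+\max_{|y|\le2}\Big[2p\sum_{\rm cloud}|\xi_i^j-y|-np^2y^2+2\Lambda vy\Big]+O_P(1).$$
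The cloud has $np+O_P(\sqrt{np})$ points. By the DKW inequality, the sum equals $np\,\mathbb E|\xi^j-y|+O_P(\sqrt{np})$ uniformly in $y$, and $p\sqrt{np}=O(1)$. Integration by parts gives
$$2\,\mathbb E|\xi^j-y|=1+y^2-(|y|-1)_+^2-2\Lambda p\Psi_j(y).$$
The bracket is therefore
$$np^2-np^2(|y|-1)_+^2+2\Lambda\big(vy-t\Psi_j(y)\big)+O_P(1).$$
Allowing $|y|>1$ gains at most $\Lambda^2v^2/(np^2)=o_P(1)$. With $\Psi_j^*(z)=\max_{|y|\le1}(zy-\Psi_j(y))$, we obtain
$$\max_{\mathcal S_j}B=na^2+np^2+2\Lambda t\,\Psi_j^*(v/t)+O_P(1).\tag{2}$$
The first two terms do not depend on $j$, and $\Lambda\to\infty$. Up to an event of vanishing probability, coordinate $j$ is thus chosen whenever $\Psi_j^*(v/t)$ exceeds its competitors by a fixed amount.

*Step 3: the comparison can be prescribed.* Let $w_1,\dots,w_d$ be arbitrary smooth, compactly supported functions. Put $G_j(z)=z^2/8+\theta w_j(z)+M$. For small $\theta>0$, we have $G_j''\ge1/8$ everywhere and $|G_j'|\le1/2$ on $[0,1]$. The Legendre transform $H_j(y)=\sup_z(zy-G_j(z))$ is then smooth. For large $M$ it is nonpositive on $[-1,1]$.

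Take $\Psi_j=\chi H_j$, where $0\le\chi\le1$ is smooth, has compact support in $(-1,1)$, and equals one on $[-1/2,1/2]$. Then $\Psi_j\ge H_j$ on $[-1,1]$, with equality at $y=G_j'(z)$ for $z\in[0,1]$. Hence $\Psi_j^*=G_j$ on $[0,1]$. By (2), the algorithm compares the numbers $w_j(v/t)$.

*Step 4: reading off the sample size.* Let $F_j=q_1+\dots+q_j$, $F_0=0$ and $R=\lceil1/\varepsilon\rceil$. Choose $\delta\in(0,1)$ so that every $F_j$ varies by at most $\varepsilon$ on $[t/(1+\delta),t]$, for all $t\in[1,T]$. Then choose $\lambda,L,A$, in this order, so that
$$\lambda RT\le\varepsilon,\qquad e^{-\lambda L}\le\varepsilon,\qquad A>2T,\qquad\lambda LT\le\varepsilon\delta A.$$
The $m_k$ are asymptotically independent Poisson variables of mean $\lambda t$. With limiting probability at least $1-3\varepsilon$, there is a first index $k$ with $m_k>0$, it has $m_k=1$, and the total outlier count is at most $\delta A$. On this event,
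$$A^{-k}\le v\le(1+\delta)A^{-k}.$$
Moreover, $k\bmod R$ is within $O(\varepsilon)$ of uniform in total variation.

The intervals $[A^{-k}/T,2A^{-k}]$ are disjoint subsets of $[0,1]$. For $z$ in the $k$-th one, put $\hat t(z)=A^{-k}/z$ and $\omega(z)=(k\bmod R)/R$. Choose $w_j$ within $\varepsilon$, on these intervals, of the continuous function
$$\min\{\omega-F_{j-1}(\hat t),\ F_j(\hat t)-\omega\}.$$
On the event above, $z=v/t$ satisfies $t/(1+\delta)\le\hat t(z)\le t$. If also $F_{j-1}(t)+3\varepsilon\le\omega(z)\le F_j(t)-3\varepsilon$, then $w_j(z)\ge\varepsilon$ and $w_i(z)\le-\varepsilon$ for all $i\ne j$.

Coordinate $j$ is therefore chosen with limiting probability at least $q_j(t)-O(\varepsilon)$. As the $q_j(t)$ sum to one, matching upper bounds follow. ∎

### 3.2 Three clusters on the line

On the line we use a different mechanism. Many light atoms compete for a third center, and each needs an unusually favorable sample to win it. The position of the first successful competitor reveals the sample size. An atom of mass $p$ is placed at distance of order $p^{-1/2}$. This is the critical tail scaling that Blanchard et al. (2025) use to show inconsistency of K-means.

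**Proposition 2 (Prescribing the split of three atoms)** *Let $d=1$ and $K=3$, and let $q:(0,\infty)\to[0,1]$ be continuous. There are finitely supported $P_N$, converging in total variation to $\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$, with the following property. Whenever $n/N\to t$, the clustering $f_S$ induces the partition $\{-1\},\{0,1\}$ with probability tending to $q(t)$, and the partition $\{-1,0\},\{1\}$ with probability tending to $1-q(t)$.*

**Proof.** Again fix $T,\varepsilon$ and let $t=n/N\in[1,T]$. For a constant $L$ chosen later, and $j=1,\dots,L$, put
$$p_j=N^{-1+j/(L+1)},\qquad x_j=\sqrt{\gamma_j/p_j},\qquad\gamma_j\in[1/5,3/10].$$
Thus $1/N\ll p_1\ll\dots\ll p_L\ll1$. Let $P^0$ have light atoms of mass $p_j$ at both $x_j$ and $-x_j$. Divide the remaining mass among the heavy atoms $-1,0,1$ in proportions $1:2:1$.

K-means maximizes the *score* $\sum_V(\int_Vx\,d\mu)^2/\mu(V)$ over partitions into three intervals $V$. For a side $e\in\{-1,1\}$, define *candidate $(j,e)$* as follows. Its outer cell is $\{ex_1,\dots,ex_j\}$, and its two inner cells are separated between $0$ and $-e$.

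*Step 1: making the candidates tie.* Under $P^0$, the outer cell has mass $\pi_j=\sum_{i\le j}p_i\sim p_j$ and absolute first moment $\tau_j=\sum_{i\le j}p_ix_i\sim\sqrt{\gamma_jp_j}$. The score $\Sigma_j(\gamma)$ of the candidate does not depend on $e$. It is continuous in $\gamma$, and equals $1/3+\gamma_j+o(1)$ uniformly.

For large $N$, the map $\gamma\mapsto(\gamma_j+7/12-\Sigma_j(\gamma))_j$ thus sends $[1/5,3/10]^L$ into itself. By Brouwer's theorem we can choose $\gamma$ so that every candidate has score exactly $7/12$. Then $\gamma_j\to1/4$.

Define $P_N$ by adding $\mu_{j,e}\sqrt{p_j/N}$ to the mass at $ex_j$ and compensating at $0$, for constants $\mu_{j,e}$ chosen later. Write the empirical mass at $ex_j$ as
$$p_j+Z_{j,e}\sqrt{p_j/n}.$$
The $Z_{j,e}$ are asymptotically independent normal variables with means $\sqrt t\,\mu_{j,e}$ and variance one. The mass and first moment of every cell differ from their values under $P^0$ by $O_P(n^{-1/2})$. The same holds for the score of any cell containing a heavy atom.

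*Step 2: only candidates can win.* A cell consisting of light atoms has empirical score $1/4+o_P(1)$. In the other cells, light atoms change the score by $o_P(1)$. If the heavy atoms occupy one, two or three cells, the best limiting scores are respectively $1/2$, $7/12$ and $1/2$. So with probability tending to one there is exactly one light cell. It is the outer cell of some candidate $(j,e)$.

It remains to locate the other cut. The derivative of a cell's score with respect to its absolute first moment is twice its absolute mean. This tends to $2$ for the inner cell with one heavy atom, and to $2/3$ for the one with two. Under $P^0$ the two possible cuts tie before the outer cell is removed. Since $\pi_j=o(\tau_j)$, its removal favors the cut between $0$ and $-e$ by $(4/3+o(1))\tau_j$. This dominates the sampling error $O_P(n^{-1/2})$.

*Step 3: comparing the candidates.* The relative sampling errors of the first moment and the mass of the outer cell are, respectively,
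$$\frac{\sum_{i\le j}Z_{i,e}+o_P(1)}{\sqrt{np_j}}\qquad\text{and}\qquad\frac{Z_{j,e}+o_P(1)}{\sqrt{np_j}}.$$
Candidate $(j,e)$ therefore has empirical score
$$\frac7{12}+\frac{Y_{j,e}+o_P(1)}{4\sqrt{np_j}},\qquad Y_{j,e}=2\sum_{i<j}Z_{i,e}+Z_{j,e}.$$
The scales $(np_j)^{-1/2}$ decrease by diverging factors. Up to an event of vanishing probability, $(j,e)$ thus wins if $Y_{j,e}>0$ and all other $Y_{i,e'}$ with $i\le j$ are negative.

In the limit, $Y_{j,e}=G_{j,e}-\sqrt t\,b_{j,e}$, where $G$ is a centered Gaussian vector. Its two sides are independent, and
$$\mathrm{Var}\,G_{j,e}=4j-3,\qquad\mathrm{Cov}(G_{i,e},G_{j,e})=4i-2\quad(i<j).$$
The map $\mu\mapsto b$ is triangular and invertible, so we may prescribe $b$ freely.

*Step 4: reading off the sample size.* Let $R=\lceil1/\varepsilon\rceil$, let $z$ be large, and put $M=\lceil e^{Tz^2}\rceil$. For an integer $A$ large in terms of $M$, set $L=A^M$.

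We single out $M$ candidates $(A^k,e_k)$, called trials. Write $k-1=iR+l$ with $0\le l<R$, and let $t_i$ be the point of $[1,T]$ nearest to $2\log(i+1)/z^2$. Set $e_k=1$ if $l/R<q(t_i)$, and $e_k=-1$ otherwise. For trials, put $b_{j,e}=z\sqrt{4j-3}$. Make the other $b_{j,e}$ so large that all their $Y_{j,e}$ are negative with probability at least $1-\varepsilon$.

The correlations between trials are $O(A^{-1/2})$. For large $A$, their successes $\{Y>0\}$ are thus within $\varepsilon$ in total variation of independent events of probability
$$\Pr[\mathcal N(0,1)>z\sqrt t]=e^{-(1+o(1))tz^2/2}\qquad(z\to\infty).$$
For independent trials the index $k=iR+l+1$ of the first success is geometric, so $i$ and $l$ are independent. As $z\to\infty$, uniformly in $t\in[1,T]$, we have $\Pr[k\le M]\to1$, the law of $l$ tends to uniform, and $t_i\to t$ in probability.

The winning side is therefore $e=1$ with probability $q(t)+O(\varepsilon)$. This side induces the partition $\{-1\},\{0,1\}$, and the other side induces its mirror image. ∎

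### 3.3 Consequences for stability and model selection

**Theorem 3 (Every curve is an instability curve)** *Let $K\ge2$ and $d\ge1$, with $(d,K)\ne(1,2)$. Every continuous $\varphi:(0,\infty)\to[0,1/4]$ is realized by compactly supported distributions on $\mathbb R^d$, each with a unique set of optimal centers.*

*For $d\ge2$, the bound $1/4$ can be replaced by $(d-1)/(2d)$. For $K=2$, the samples can be taken to be $1/(d+1)$-proper with probability tending to one.*

**Proof.** Different coordinate splits of the cube have distance $1/2$. Proposition 1 thus realizes $(1-\sum_jq_j(t)^2)/2$. This expression increases strictly from $0$ to $(d-1)/(2d)$ along the segment from a vertex of the simplex to its center, so a continuous choice of $q$ gives $\varphi$. The cluster fractions tend to $1/2$, the cost to $d-1$, and the gap to $2$. This gives properness.

The two partitions in Proposition 2 also have distance $1/2$. That proposition realizes $q(t)(1-q(t))$, which settles $(d,K)=(1,3)$.

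For larger $K$, add one atom of mass $N^{-1/2}$ for each additional center. Separate these atoms from each other and from the original support by more than $2N$ times the diameter of that support. With probability tending to one, they all occur in the sample. Each then forms its own cluster, because for $n\le N^2$ merging it with a different point costs more than putting all original points in one cluster. The original problem remains, with sample size $n-o_P(N)$, so the curve is unchanged.

Finally, choose optimal centers and mix in the uniform distribution on them with weight $N^{-2}$. They become the unique optimum, and the instability changes by $o(1)$. ∎

For $K=2$ the instability never exceeds $1/2$, so the range in Theorem 3 is asymptotically the full range as $d$ grows. Comparisons between different numbers of clusters can be prescribed as well.

**Corollary 4 (The more stable $K$ can follow any pattern)** *For every continuous $\psi:(0,\infty)\to[-1/12,1/12]$, there are distributions $P_N$ in the plane such that, whenever $n/N\to t$,*
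$$\mathrm{InStab}_5(n,P_N)-\mathrm{InStab}_3(n,P_N)\to\psi(t).$$

**Proof.** Give weight $2/3$ to a planar distribution from Proposition 1 that realizes $\varphi$. Add three collinear atoms with spacing $3$ and masses $1/12,1/6,1/12$, so far away that no optimal cluster meets both components.

With $1,2,3,4$ centers, the limiting costs are $4/3,\,2/3,\,1/3,\,0$ for the first component and $3/2,\,1/2,\,0,\,0$ for the second. For $K=3$ the optimal allocation is $(1,2)$. By symmetry, the two splits of the second component each have limiting probability $1/2$, and the instability tends to $1/12$. For $K=5$ the optimal allocation is $(2,3)$, and the instability tends to $\frac23\varphi(2t/3)$. Choose $\varphi$ so that this equals $1/12+\psi(t)$. ∎

## 4 Upper bounding instability on the line

All coordinate splits of the cube have the same loss at every corner, so resampling hardly distinguishes them. In this section we show that this cannot happen on the line. It will follow that if a large sample prefers a new clustering, a constant fraction of its subsamples must abandon the old one, unless the sample contains a remote point.

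Fix $K,\beta,\varepsilon$. Positive constants $C,\kappa$, with or without indices, depend only on these three parameters. We take $\rho>0$ sufficiently small in terms of them, and then $n$ sufficiently large.

Let $P$ be any distribution on $\mathbb R$. Call a probability measure, or a sample, **accurate** if its distribution function is uniformly within $\rho$ of that of $P$. Fix an accurate, $\beta$-proper reference sample of size $n$, with centers $c^0$ and clustering $f^0$. Rescale the line so that $\mathrm{gap}(c^0)=1$, and put
$$r=\sqrt{\ell_{c^0}},\qquad B=9/\beta.$$
A sample $S$ of size $n$ is **typical** if it is $\beta$-proper and $D(f_S,f^0)\le\rho$. It is **good** if it is typical and accurate.

### 4.1 From close clusterings to close centers

Let $q^0$ be the quantile function of the reference sample. Its clusters occupy intervals $(a_{i-1},a_i)$ of $(0,1)$, each of length at least $\beta$.

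**Proposition 5 (Good samples have close centers)**

1. *Let $q$ be the quantile function of an accurate measure. Suppose the endpoints of an interval $I\subset(0,1)$ are within $3\rho$ of $a_{i-1},a_i$, and $\int_I(q-y)^2\le s^2$ for some $y$. Then the average of $q$ over $I$ is within $C(1+s)\sqrt\rho$ of $c_i^0$.*
2. *Every good sample satisfies $\|c(S)-c^0\|_\infty\le C\sqrt\rho$ and $P_Sr^2\le B$.*

**Proof.** For Part 1, let $J=(a_{i-1}+3\rho,a_i-3\rho)\subset I$. On $J$, accuracy gives
$$q^0(u-2\rho)\le q(u)\le q^0(u+2\rho).$$
By Cauchy–Schwarz, the averages of $q$ over $I$ and $J$ differ by at most $Cs\sqrt\rho$. For the same reason, the averages of $q^0$ over $J\pm2\rho$ are within $C\sqrt\rho$ of $c_i^0$. The claim follows.

For Part 2, each cluster of $f^0$ has $P$-mass greater than $\rho$, so it meets the cluster of $f_S$ matched to it. As clusters are intervals, the matching preserves their order. The quantile intervals of the clusters of $S$ therefore have endpoints within $3\rho$ of the $a_i$.

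Put $g=\mathrm{gap}(c(S))$. Part 1 gives $\|c(S)-c^0\|_\infty\le C(1+g)\sqrt\rho$. Hence $g\le1+2C(1+g)\sqrt\rho$, and so $g\le2$. This proves the first bound, and $P_Sr^2\le8/\beta+C\rho\le B$. ∎

### 4.2 Different clusterings have different losses

**Proposition 6 (Separation of loss functions)** *Let $\nu$ be accurate, with $\nu r^2\le4B$ and $r^2\le Bn$ on its support. Let $e$ be optimal for $\nu$, and suppose $D(f_e,f^0)>\varepsilon$. Put $h=\ell_e-r^2$, and let $\|h\|$ be its norm in $L^2(\nu)$. Then*
$$\|h\|\ge\kappa,\qquad |h|\le C\sqrt n\,\|h\|\ \text{ on the support of }\nu.$$

**Proof.** Let $q$ be the quantile function of $\nu$. The cells of $c^0$ occupy quantile intervals $(a'_{i-1},a'_i)$, with $|a_i'-a_i|\le2\rho$. By Proposition 5, their means under $\nu$ are $c_i^0+O(\sqrt\rho)$.

Let $\alpha$ be the mass of the part of cell $i$ where $x\le c_i^0+1/4$. Integrating $x-c_i^0$ over the cell gives
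$$(\beta/2-\alpha)/4-\sqrt{4B\alpha}\le C\sqrt\rho,$$
so $\alpha$ is bounded below. By Chebyshev's inequality, for a suitable $C_1\ge1$ the sets
$$A_i=\{x\text{ in cell }i:\ c_i^0-C_1\le x\le c_i^0+1/4\}$$
have mass at least $\kappa_1$. They are at mutual distance at least $1/4$. We draw two conclusions.

First, $\nu\ell_e\le4B$, so every $c_i^0$ has a center of $e$ within a constant distance $C_2$. These centers alone ensure that
$$\sqrt{\ell_e}\le r+C_2.\tag{3}$$

Second, any $K-1$ centers are all at distance at least $1/8$ from some $A_i$. A subset of $A_i$ of diameter at most $1/16$ has mass bounded below, so adding a center there lowers the cost by at least a constant $\kappa_2$. By optimality, deleting any center $e_j$ thus raises the cost by at least $\kappa_2$. Let $p_j$ be the mass of its cell, and $g_j$ its distance to the nearest other center. Moving the whole cell to that center costs $p_jg_j^2$. Hence
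$$p_jg_j^2\ge\kappa_2.\tag{4}$$

Let $H$ be the Hausdorff distance between $e$ and $c^0$. Then $|h|\le H(2r+H)$. We distinguish two cases, using a large constant $H_0\ge2C_2$.

*Case 1: $H\ge H_0$.* Then $H=r(e_j)$ for some $j$. On the cell $V$ of $e_j$, (3) gives $H\le|x-e_j|+r(x)\le2r(x)+C_2$, so $r\ge H/4$. It follows that $p_j\le64B/H^2$ and $H\le4\sqrt{Bn}$. The bound (3) survives the deletion of $e_j$. Therefore
$$\kappa_2\le\int_V\big((r+C_2)^2-\ell_e\big)\,d\nu\le\sqrt{p_j}\,(\|h\|+C).$$
For large $H_0$ this gives $\|h\|\ge\kappa H$, and both claims follow.

*Case 2: $H<H_0$.* Here $|h|\le C\sqrt n$, so it suffices to bound $\|h\|$ below. Each $e_j$ is within $H_0+C_1$ of all points of some $A_i$. Either $g_j\le2(H_0+C_1)$, or the cell of $e_j$ contains $A_i$. Together with (4), this bounds all $p_j$ and $g_j$ below.

Write $o(1)$ for quantities that tend to zero, uniformly, as $\rho+\|h\|\to0$. Let $(b_{i-1},b_i)$ be the quantile intervals of the cells of $e$. We prove by induction that $b_i-a_i'=o(1)$, starting from $b_0=a_0'=0$.

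Let $I$ be the intersection of $(a'_{i-1},a'_i)$ and $(b_{i-1},b_i)$. Of the centers $c_i^0,e_i$, let $y$ belong to the interval that ends first, and let $y'$ be the other. By induction, $I$ omits only $o(1)$ of the interval of $y$. Its length is thus bounded below, and by Cauchy–Schwarz the average of $q$ over $I$ is $y+o(1)$. On $I$,
$$h(q)=(c_i^0-e_i)(2q-c_i^0-e_i).$$
The average of this expression is $O(\|h\|)$, which forces $y-y'=o(1)$.

The integral of $q-y'$ is consequently $o(1)$ over $I$. It is also $o(1)$ over the whole interval of $y'$, and, by Cauchy–Schwarz, over the part of that interval preceding $I$. So it is $o(1)$ over the remaining part, which lies between $a_i'$ and $b_i$. There $q$ is beyond the right boundary of the cell of $y$, so
$$q-y'\ge\tfrac12\min\{1,\sqrt{\kappa_2}\}-o(1).$$
Hence $|b_i-a_i'|=o(1)$, which completes the induction.

We conclude that $D(f_e,f^0)\le\sum_i(|b_i-a_i'|+2\rho)=o(1)$. Since this distance exceeds $\varepsilon$ and $\rho$ is small, $\|h\|$ is bounded below. ∎

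### 4.3 From subsamples to the full sample

**Proposition 7 (Subsamples detect a change)** *Let $U$ be an accurate sample of size $m\ge2n$, with $r^2\le Bn$ on $U$ and $D(f_U,f^0)>\varepsilon$. A sample $S$ of size $n$ drawn from $U$ without replacement fails to be good with probability at least $\kappa_0$.*

**Proof.** Let $\nu=P_U$. The variable $P_Sr^2$ has mean $\nu r^2$ and variance at most $B\nu r^2$. If $\nu r^2>4B$, Chebyshev's inequality gives $\Pr[P_Sr^2\le B]\le4/9$, and Proposition 5 proves the claim.

Otherwise, Proposition 6 applies to $e=c(U)$. Put $W(g)=\sqrt n(P_S-\nu)g$. Let $\Omega$ be the supremum of $|W(\ell_c-r^2)|$ over the cube $\|c-c^0\|_\infty\le C\sqrt\rho$ of Proposition 5. On this cube,
$$|\ell_c-\ell_{c'}|\le(2r+2)\|c-c'\|_\infty.$$
The tools of Section 2.3 give $\mathbb E\,\Omega\le C\sqrt\rho$.

If $S$ is good, its centers $c$ lie in the cube and satisfy $P_S\ell_c\le P_S\ell_e$. Since $e$ is optimal for $\nu$, and in particular $\nu h\le0$, this implies
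$$W(h)+\Omega\ \ge\ \sqrt n\,\nu(\ell_c-\ell_e)\ \ge\ \sqrt n\,\big(|\nu h|-C\sqrt\rho\big)_+.\tag{5}$$

Suppose $|\nu h|\ge\|h\|/2$. For small $\rho$, the right side of (5) is at least $\sqrt n\|h\|/4$, while $\mathbb E(|W(h)|+\Omega)\le2\|h\|$. So (5) has probability at most $8/\sqrt n$.

Now suppose $|\nu h|<\|h\|/2$. The centered variable $W=W(h)$ satisfies
$$\mathbb EW^2=\frac{m-n}{m-1}\mathrm{Var}_\nu h\ge\frac38\|h\|^2,\qquad
\mathbb EW^4\le3\|h\|^4+\frac{\nu(h-\nu h)^4}n\le C\|h\|^4.$$
The fourth-moment bound uses comparison with sampling with replacement, and Proposition 6. By Hölder's inequality,
$$2\,\mathbb EW_-=\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge\kappa\|h\|.$$
The Paley–Zygmund inequality for $W_-$, together with $\|h\|\ge\kappa$, gives $\Pr[W\le-\kappa_3]\ge\kappa_3$. For small $\rho$ we also have $\Pr[\Omega\ge\kappa_3]\le\kappa_3/2$. Thus (5) fails with probability at least $\kappa_3/2$. ∎

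**Theorem 8 (Instability grows at most linearly on the line)** *For every $K\ge2$ and $\beta,\varepsilon>0$, there are $C^*$ and $n_0$ such that for every distribution $P$ on $\mathbb R$, every $n\ge n_0$ and every $m\ge2n$,*
$$\mathrm{InStab}(m,P)\le\varepsilon+C^*\,\frac mn\Big(\mathrm{InStab}(n,P)+\Pr_{S\sim P^n}[S\text{ is not }\beta\text{-proper}]\Big).$$

**Proof.** Denote the bracket by $\eta$. We may assume $\eta\le1/4$. By the Markov and DKW inequalities, there is an accurate, $\beta$-proper reference sample with $\mathbb E\,D(f_S,f^0)\le2\eta$. For this reference,
$$\Pr[S\text{ is not typical}]\le3\eta/\rho.$$

Call $x$ remote if $r(x)^2>Bn$, and let $\pi$ be the $P$-mass of remote points. For large $n$,
$$\Pr[S\text{ is accurate and contains a remote point}]\ge\tfrac14\min\{1,n\pi\}.$$
For $n\pi\ge1$ this follows directly from the DKW inequality. For $n\pi<1$, sum over the position of a single remote point. The other $n-1$ points contain no remote point with probability at least $1/\mathrm e$, and are accurate to within $\rho/2$ with probability tending to one.

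By Proposition 5, such a sample is not typical. Hence $\min\{1,n\pi\}\le12\eta/\rho$. A sample $U\sim P^m$ therefore contains a remote point with probability at most $12(m/n)\eta/\rho$.

A random subsample of $U$ of size $n$ has law $P^n$. Proposition 7 now gives
$$\Pr[D(f_U,f^0)>\varepsilon]\le2e^{-2m\rho^2}+\frac mn\,\frac{12\eta}\rho+\frac{3\eta/\rho+2e^{-2n\rho^2}}{\kappa_0}.$$
For large $n_0$, the triangle inequality yields
$$\mathrm{InStab}(m,P)\le2\,\mathbb E\,D(f_U,f^0)\le3\varepsilon+C^*(m/n)\eta.$$
Replace $\varepsilon$ by $\varepsilon/3$. ∎

The proof compares both sample sizes with the same reference clustering. It therefore also shows that the larger sample finds approximately the *same* clustering as the smaller one.

**The linear factor is optimal.** We adapt Example 3 of Ben-David and von Luxburg (2008). Let $K=2$, $\beta=1/3$ and $m=Tn$. Put mass $1/m$ at a point so remote that it receives a center whenever it is sampled, and divide the rest equally between $-1$ and $1$. As $n\to\infty$, the bracket in Theorem 8 is at most $3/T+o(1)$, while $\mathrm{InStab}(m,P)\to\mathrm e^{-1}(1-\mathrm e^{-1})$. So the factor $T$ cannot be replaced by $o(T)$.

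**Both restrictions are needed.** Apply Theorem 3 with $\varphi(1)=0$ and $\varphi(2)=1/4$. This shows that Theorem 8 fails in the plane, already for $K=2$ and $m=2n$. It also shows that on the line, for every $K\ge3$, the term for improper samples cannot be omitted.

## 5 Discussion

We have asked whether the stability of K-means can be carried from one sample size to another. The answer depends on the dimension and on the clusters found.

**Stability of half-samples.** In the plane, half-samples can agree almost perfectly on two balanced clusters while the full sample chooses between two orthogonal splits with equal probability. Examining the curve over any fixed range of subsampling fractions does not help, since every continuous continuation with values in $[0,1/4]$ is possible.

**Guarantees without convergence rates.** On the line, stable proper clusterings persist when the sample grows by a bounded factor. This needs no moment condition, density or unique optimum. The absence of uniform convergence rates thus does not rule out distribution-free guarantees.

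**What remains open.** We have not determined the realizable curves for $(d,K)=(1,2)$. We also do not know whether the bound on the cost can be removed from the definition of properness in Theorem 8. Finally, our constructions use finely tuned distributions with growing supports. It would be interesting to know which curves remain possible when both the support and the density are uniformly bounded.

## References

S. Ben-David and U. von Luxburg. Relating clustering stability to properties of cluster boundaries. In *Conference on Learning Theory (COLT)*, 2008.

S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *Conference on Learning Theory (COLT)*, pages 5–19, 2006.

S. Ben-David, D. Pál, and H.-U. Simon. Stability of k-means clustering. In *Conference on Learning Theory (COLT)*, pages 20–34, 2007.

A. Ben-Hur, A. Elisseeff, and I. Guyon. A stability based method for discovering structure in clustered data. In *Pacific Symposium on Biocomputing*, pages 6–17, 2002.

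M. Blanchard, A. Q. Jaffe, and N. Zhivotovskiy. Consistency and inconsistency in k-means clustering. arXiv:2507.06226, 2025.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. In *Advances in Neural Information Processing Systems*, 2021.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Lange, V. Roth, M. Braun, and J. Buhmann. Stability-based validation of clustering solutions. *Neural Computation*, 16(6):1299–1323, 2004.

M. Loog, J. H. Krijthe, and M. Bicego. Also for k-means: more data does not imply better performance. *Machine Learning*, 112, 2023.

M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. In *Advances in Neural Information Processing Systems*, pages 7478–7487, 2019.

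P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

O. Shamir and N. Tishby. Model selection and stability in k-means clustering. In *Conference on Learning Theory (COLT)*, 2008.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

U. von Luxburg. Clustering stability: An overview. *Foundations and Trends in Machine Learning*, 2(3):235–274, 2010.
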